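# Handoff Complexity of Joint Access Point Selection and Power Allocation under Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the uplink game of Hong, Garcia and Barrera, each of $N$ users selects an access point (AP) and water-fills over its channels. Their main algorithm lets the powers reach an equilibrium between association changes, while their sequential variant omits this inner loop. We ask how many handoffs can occur under Rayleigh fading, and whether the inner loop affects the answer. Users act one at a time, the number of channels is polynomial in $N$, and the gains fade independently. Each per-channel mean is zero or polynomially bounded above and below, and the starting profile may depend on the fading.

With an exact inner loop and a fixed number of APs, we show that the expected length of the longest handoff sequence is $2^{O(\sqrt N)}$. This is tight. For suitable means and two APs, with high probability there is an equilibrium at which one arrival forces $2^{\Omega(\sqrt N)}$ handoffs, in every update order, with or without the inner loop. Without the inner loop the upper bound fails. For suitable means, two APs and a suitable start, best replies in uniformly random order make $2^{\Omega(N)}$ handoffs with high probability.

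## I. Introduction

### A. Motivation and Related Work

Consider a cognitive radio network whose APs own disjoint sets of channels. Each cognitive user (CU) chooses one AP and divides its power among that AP's channels. Hong, Garcia and Barrera [1] modeled this as a game and proved that it has a pure equilibrium, called a *joint equilibrium profile* (JEP); see also [2]. Their JASPA algorithm alternates association decisions with an inner loop that brings the powers to equilibrium. Their Se-JASPA algorithm drops the inner loop and lets the CUs play best replies in turn.

A change of AP, or *handoff*, is expensive because a connection must be rebuilt. The results of [1] do not quantify the number of handoffs, and the effect of arrivals is left there for future work. The simulations, which use Rayleigh fading, settle quickly. One may suspect that the fading is the reason. Every profitable handoff raises a bounded potential, so a long sequence requires many near-ties, and random gains make any given near-tie unlikely. We ask how much protection fading gives, and whether that protection depends on the inner loop.

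The two components of the game have been studied separately. For a fixed association, iterative water-filling maximizes the potential [3], and the power equilibrium is almost surely unique [4]. Selection among single-channel base stations is studied in [5].

Our question belongs to smoothed analysis [6], with fading as the perturbation. Single-vertex local search for Max-Cut has quasi-polynomial smoothed complexity [7], and polynomial bounds hold for several classes of congestion games [8].

The closest work is that of Michel and Scott [9]. They proved a $2^{\Omega(\sqrt n)}$ smoothed lower bound for Max-Cut local search that moves up to three vertices at once. Their bound holds from a random start, but it concerns specially chosen executions, which a greedy rule avoids. They ask whether a good pivot rule always restores efficiency in their problem. We borrow two of their ideas: creating near-ties from random subset sums [10], and the tripling recursion of their unperturbed construction. In the present game we obtain a lower bound that no update order avoids, together with a matching upper bound. We also find a second, much larger source of handoffs, which comes from the continuous part of the strategies.

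### B. Contributions and Organization of This Work

Under the assumptions of Section II we prove the following.

1. With an exact inner loop and $W$ APs, the longest sequence of single-CU handoffs has expected length at most $N^{O(1)}2^{4\sqrt{N\log_2W}}$ (Theorem 1).
2. There are two-AP networks which, with high probability, have a JEP at which one arrival forces $2^{\Omega(\sqrt N)}$ handoffs. This holds for every update order, with or without the inner loop, and hence for Se-JASPA (Theorem 2).
3. There are two-AP networks in which, with high probability and from a suitable start, random-order best replies without the inner loop make $2^{\Omega(N)}$ handoffs (Theorem 3).

The lower bounds use designed mean gains and starting profiles that depend on the fading. They make no claim about the random placements simulated in [1]. We count handoffs rather than inner-loop iterations, and we do not analyze JASPA's simultaneous sampling from memory.

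Section II gives the model, and Section III proves the upper bound. Section IV constructs the matching lower bound. Section V treats random-order updates without the inner loop, and Section VI concludes.

## II. Problem Statement and System Model

### A. Considered Network and Some Assumptions

There are $N\ge2$ CUs, $W\ge 2$ APs and $K$ channels. Noise powers and power budgets are normalized to $1$, and $g_i(k)$ is the resulting gain of CU $i$ on channel $k$. For a constant $C$ we assume the following.

**A-1)** The APs own disjoint nonempty channel sets $\mathcal K_w$, and $K\le N^C$. A CU uses one AP at a time.

**A-2)** The gains are independent and are drawn once. Each $g_i(k)$ is $\mu_i(k)$ times an exponential variable of mean $1$.

**A-3)** Each mean $\mu_i(k)$ lies in $\{0\}\cup[N^{-C},N^C]$. A zero mean marks a channel that the CU cannot use.

### B. The Game and Its Sequential Dynamics

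CU $i$ chooses an AP $\mathbf a(i)$ and powers $p_i(k)\ge0$, $k\in\mathcal K_{\mathbf a(i)}$, of total at most $1$. The *load* of channel $k$ is $L_k=1+\sum_ig_i(k)p_i(k)$. The *floor* seen by CU $i$ on a usable channel is
$$f_k=\frac{L_k-g_i(k)p_i(k)}{g_i(k)},$$
and its rate is $\sum_k\log(1+p_i(k)/f_k)$. A JEP is a profile at which no CU can raise its rate by changing its AP or its powers.

At a given AP, a CU with budget $\bar p$ maximizes its rate by water-filling. It sets $p(k)=(\lambda-f_k)^+$, where the *level* $\lambda$ exhausts the budget. We call the resulting rate the *value* of that AP to the CU. By Lagrange duality the value is
$$\min_{x>0}\Big[\frac{\bar p}{x}+\sum_k\psi(f_k/x)\Big],\qquad 
\psi(r)=\begin{cases}r-1-\log r,&r\le1,\\0,&r>1,\end{cases}\tag{1}$$
and the minimum is attained at $x=\lambda$.

A unilateral change alters the mover's rate and the potential $P=\sum_k\log L_k$ by the same amount. For a fixed association $\mathbf a$, the power equilibria are exactly the maximizers of $P$ [1]. Let $\bar P(\mathbf a)$ be the maximum.

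Almost surely the maximizer is unique for every $\mathbf a$, ignoring power on unusable channels [4]. Indeed, two maximizers have the same loads by strict concavity, and hence the same levels $\lambda_i$. If they differ, their difference is supported on a CU–channel graph containing a cycle. Along that cycle $L_k=\lambda_ig_i(k)$, so an alternating product of gains equals $1$. This has probability zero.

We compare two kinds of dynamics.

**Definition 1.** *A* handoff path *is a sequence of associations in which each step moves one CU to an AP whose value strictly exceeds that CU's rate at the current power equilibrium. A* best-reply sequence *is a sequence of profiles in which each step lets one CU choose an AP of largest value and water-fill there, with all other powers unchanged.*

Handoff paths describe sequential operation with the inner loop. Se-JASPA is the best-reply sequence with a cyclic order. None of our results depends on how ties are broken.

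## III. Properties of the Handoff Paths

Along a handoff path $\bar P$ strictly increases, because the handoff raises $P$ and the inner loop cannot lower it [1]. A path therefore has fewer than $W^N$ steps. To improve this bound we follow the rank method of [7], showing that many steps with little progress require many independent near-ties.

Put $\Lambda=N^{C+2}$ and $A=N^{2C}(1+N\Lambda)$. Regard an association as the set of its pairs $(i,\mathbf a(i))$. Call it *bounded* if all gains belonging to these pairs are at most $\Lambda$.

**Lemma 1.** *Suppose that $\mathbf a(i)=w$ and that CU $i$ has a usable channel at $w$. Condition on all gains except those of $(i,w)$. For every interval $J$ of length $\epsilon$,*
$$\Pr[\mathbf a\text{ is bounded and }\bar P(\mathbf a)\in J]\le A\epsilon.$$

*Proof.* On the usable channels of $(i,w)$ write $g_i(k)=\rho\,\mu_i(k)u_k$ with $\sum_ku_k=1$. Then $\rho$ is independent of $u$ and has a gamma density bounded by $1$. Condition on $u$ as well.

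Let $\rho<\rho'$ be two values for which the event holds. At $\rho'$, CU $i$ can reproduce the received powers that are optimal at $\rho$ with a budget of $\rho/\rho'$. It can spend the rest on a channel with $u_k\ge1/K$. This adds at least $(\rho'-\rho)N^{-2C}$ to a load that remains at most $1+N\Lambda$. Thus $\bar P(\mathbf a)$ grows by at least $(\rho'-\rho)/A$, and the event confines $\rho$ to a set of diameter at most $A\epsilon$. ∎

**Theorem 1.** *Under A-1)–A-3), the longest handoff path, over all starting associations, has expected length at most $N^{O(1)}2^{4\sqrt{N\log_2W}}$.*

*Proof.* Let $r=\lceil\sqrt{N\log_2W}\rceil$ and $\epsilon=2^{-3r}/(ANW)$. A *pattern* consists of:

- an association $\mathbf b^0$;
- distinct pairs $\pi_1,\dots,\pi_r\notin\mathbf b^0$, each having a usable channel;
- associations $\mathbf b^j$, $1\le j\le r$, with $\pi_j\in\mathbf b^j\subseteq\mathbf b^0\cup\{\pi_1,\dots,\pi_j\}$.

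Each $\mathbf b^j$ is determined by the new pairs it contains. Hence there are at most $W^N(NW)^r2^{r^2/2}$ patterns.

A pattern *occurs* if every $\mathbf b^j$ is bounded and $0\le\bar P(\mathbf b^j)-\bar P(\mathbf b^0)\le\epsilon$. Reveal the gains of $\mathbf b^0,\pi_1,\dots,\pi_r$ in that order. By Lemma 1, the pattern occurs with probability at most $(A\epsilon)^r$. Since $W^N\le2^{r^2}$, some pattern occurs with probability at most $2^{-3r^2/2}\le W^{-N}$. Also, some gain exceeds $\Lambda$ with probability at most $NKe^{-N^2}$. These two events contribute $O(1)$ to the expectation, because all paths are shorter than $W^N\le N^{CN}$.

Suppose that neither event happens. Consider a stretch of a path over which $\bar P$ rises by at most $\epsilon$. Each step introduces at most one pair not yet seen in the stretch. If $r$ such pairs appeared, their first appearances would give an occurring pattern. The stretch therefore contains fewer than $2^r$ associations. Since $0\le\bar P\le K\log(1+N\Lambda)$, the whole path has length at most
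$$2^r\big(1+K\log(1+N\Lambda)/\epsilon\big)=N^{O(1)}2^{4r}.\qquad∎$$

## IV. The Counter Network and Its Handoffs

We first show that stationary CUs can set the noise seen by a small group of other CUs, after the fading is drawn. We then describe a counter and realize it by water-filling. From now on the APs are $0$ and $1$, and $\bar s=1-s$. Asymptotics refer to a parameter $n\to\infty$. We have not tried to optimize constants.

### A. Setting the Channels after the Fading Is Drawn

Fix an integer constant $B\ge5$. A *template* has at most $Bn$ *core CUs* and between $n$ and $Bn$ *roles*. A role stands for one channel at a specified AP. It is usable by at most three core CUs, each with a nominal gain in $[1,B]$. Role $k$ also has a precision $\zeta_k\in[2^{-n^2},n^{-3}]$.

Replace each role by $M=2^D\in[n^{11},2n^{11})$ *candidate* channels, on which its core CUs have their nominal gains as means. Put $\gamma=n^{-2}$. A candidate is *good* if each of these gains lies between its mean and $e^\gamma$ times its mean.

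**Lemma 2.** *One can add $O(\sum_k\log(1/\zeta_k))$ auxiliary CUs and polynomially many channels so that A-1)–A-3) hold for a fixed $C$, and the following is true with probability $1-o(1)$.*

*Every role has at least $n^4$ good candidates. For each role $k$ separately, choose any good candidate and any target in $[3,B]$. The auxiliary CUs of that role then have a profile with these properties, whatever the core CUs do on the chosen candidates:*

1. *Each auxiliary CU is playing its unique best reply.*
2. *The noise plus auxiliary power on the chosen candidate, called its* base $b_k$, *is within $\zeta_k$ of the target.*
3. *Water-filling by a core CU uses only chosen candidates.*

*Proof.* All means not specified below are zero. Let $Q=n^{16}$, and let $q=\lceil C_0\log(1/\zeta_k)\rceil$ for a large constant $C_0$. Index the candidates of role $k$ by $\{0,1\}^D$. The role receives two kinds of *payload* CUs:

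- $2D$ *jammers*, one for each bit position and bit value, with mean $Q^8$ on the candidates having that value in that position;
- $(2+8B)q$ *tuners*, with mean $1/q$ on all candidates.

Each payload has its own *parking band* of $M$ channels at the other AP, on which its mean is $Q^{40}$. It also has its own *spare band* of $M$ channels at the role's AP, and two *keepers*. The light keeper has mean $Q^{20}$ on both bands, and the heavy keeper has mean $Q^{60}$ on both.

A payload has two states. When it is *on*, it is at the role's AP, the heavy keeper is on the parking band, and the light keeper is on the spare band. When it is *off*, it shares the parking band with the light keeper, and the heavy keeper is on the spare band.

There are $O(n^{14})$ nonzero gains, so with probability $1-o(1)$ each is within a factor $Q$ of its mean. A candidate is good with probability $\Omega(n^{-6})$, so the claim about good candidates follows from a Chernoff bound.

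*Setting the bases.* We use Lueker's theorem [10], in the form of [11, Theorem 1]. There is a constant $C_1$ with the following property. If $\epsilon\in(0,1/3)$ and at least $C_1\log(1/\epsilon)$ independent variables are uniform on $[-1,1]$, then with probability at least $1-\epsilon$ every point of $[-1,1]$ is within $\epsilon$ of a subset sum.

Fix a candidate and multiply the tuners' gains on it by $q$. Pair the first $2q$ of them as $(X_i,X_i')$. The density $\frac12e^{-|x|}$ of $X_i-X_i'$ is a mixture in which the uniform density on $[-1,1]$ has weight $1/e$. Apply Chernoff bounds and Lueker's theorem with $\epsilon=\zeta_k^5$. For large $C_0$, the following hold except with probability $O(n^{-15})$:

- $\sum_iX_i'\le2q$;
- among the other $8Bq$ values, those that are at most $1$ sum to at least $Bq$;
- subset sums of the $X_i-X_i'$ approximate all of $[-1,1]$ within $\zeta_k$.

By a union bound they hold for all $O(n^{12})$ candidates. Given a target $b$, start with all the $X_i'$. Add values of size at most $1$ until the sum is within $1$ of $q(b-1)$. Then exchange suitable $X_i'$ for $X_i$ to reduce the error to $\zeta_k$. Turn on exactly these tuners, with full power on the chosen candidate. This gives property 2.

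*Closing the other candidates.* Turn on the $D$ jammers whose bit values disagree with the chosen candidate. They cover every other candidate and cannot use the chosen one. Give these jammers, the keepers and the parked payloads equilibrium powers among themselves.

A CU that water-fills over at most $M$ channels has level at least $1/M$. If its mean on them is $\mu$, each of them therefore has load at least $\mu/Q^2$. In particular, unchosen candidates have load at least $Q^6$, while chosen candidates have load at most $8B$. Every tuner or core CU of the role thus sees a floor of at most $Q^3$ on the chosen candidate and at least $Q^4$ on the others. It uses only the chosen one. This gives property 3 and shows that the tuners' powers are optimal at their AP.

*Stability of the associations.* Put $F(x)=M\log(1+x)$. A CU with mean $\mu$ on a band has value at most $F(\mu Q/I)$ if noise plus interference is at least $I$ throughout the band. It has value at least $F(\mu/(Q^2I))$ if noise plus interference is at most $I$ throughout. A payload that is on has a channel with floor at most $Q^3$, so its rate is at least $\log(1+Q^{-3})\ge F(Q^{-5})$. Together with the load bound above, these estimates give:

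| CU | Current rate is at least | Other AP's value is at most |
|---|---|---|
| Payload, on | $F(Q^{-5})$ | $F(Q^{-17})$ |
| Payload, off | $F(Q^{16})$ | $F(Q^{9})$ |
| Light keeper | $F(Q^{-24})$ | $F(Q^{-37})$ |
| Heavy keeper | $F(Q^{58})$ | $F(Q^{43})$ |

This proves property 1. ∎

We may now identify each role with its chosen channel and ignore the auxiliary CUs. To reach any larger number of CUs, we add CUs that each have a single private channel.

### B. The Counter

The counter has CUs $u_{\ell,j}$, for stages $1\le\ell\le n$ and $0\le j\le3$. There is also a *newcomer*, who will join at AP $0$.

- For $j\ge1$, the CU $u_{\ell,j}$ has the single *driver* $u_{\ell,j-1}$. It *prefers* the AP opposite to that driver.
- For $\ell<n$, the CU $u_{\ell,0}$ has the drivers $u_{\ell+1,0},u_{\ell+1,1},u_{\ell+1,2}$. It prefers the AP opposite to their majority.
- The driver of $u_{n,0}$ is the newcomer. It prefers AP $0$ before the arrival and AP $1$ afterwards.
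- For $\ell\ge2$, the CU $u_{\ell-1,3}$ is the *guard* of $u_{\ell,1},u_{\ell,2},u_{\ell,3}$.

Let $S_\ell(s)$ be the state in which stage $\ell$ is at $(s,\bar s,s,\bar s)$ and the lower stages are in $S_{\ell-1}(\bar s)$. Before the arrival, every CU in $S_n(0)$ is at its preferred AP.

Following the recursion in [9], let $\mathsf R_0$ be empty and define the list of moves
$$\mathsf R_\ell=u_{\ell,0},\ \mathsf R_{\ell-1},\ u_{\ell,1},\ \mathsf R_{\ell-1},\ u_{\ell,2},\ \mathsf R_{\ell-1},\ u_{\ell,3}.$$
Its length is $2(3^\ell-1)$. Call a CU *held* if its guard is at the other AP and the CU has not moved since the guard last moved. For this purpose the start counts as a move of the guard.

**Lemma 3.** *Start in $S_n(0)$ with the newcomer present. After any proper prefix of $\mathsf R_n$, the next CU in the list prefers the other AP and has no guard there. Every other CU is at its preferred AP or is held. After the whole list, every CU is at its preferred AP.*

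*Proof.* We use induction on $\ell$, for a run of $\mathsf R_\ell$ that begins in $S_\ell(s)$ while $u_{\ell,0}$ prefers $\bar s$. Its three sub-runs are as follows.

| After the move of | Stage $\ell$ | Lower stages | Waiting CU | AP it prefers |
|---|---|---|---|---|
| $u_{\ell,0}$ | $(\bar s,\bar s,s,\bar s)$ | $S_{\ell-1}(\bar s)\to S_{\ell-1}(s)$ | $u_{\ell,1}$ | $s$ |
| $u_{\ell,1}$ | $(\bar s,s,s,\bar s)$ | $S_{\ell-1}(s)\to S_{\ell-1}(\bar s)$ | $u_{\ell,2}$ | $\bar s$ |
| $u_{\ell,2}$ | $(\bar s,s,\bar s,\bar s)$ | $S_{\ell-1}(\bar s)\to S_{\ell-1}(s)$ | $u_{\ell,3}$ | $s$ |

In each row the majority of the first three entries has just changed, so the induction hypothesis applies to the sub-run. The waiting CU is the only CU of stage $\ell$ away from its preferred AP. Its guard occupies that AP until the last move of the sub-run. For $\ell=1$ there are no guards and the sub-runs are empty.

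It remains to check that the waiting CU has not moved since its guard last moved. For $u_{\ell,2}$ and $u_{\ell,3}$, the guard has moved in the current run and they have not. For $u_{\ell,1}$, either the guard moved after it in the previous run of $\mathsf R_\ell$, or neither has moved at all.

The final move of $u_{\ell,3}$ produces $S_\ell(\bar s)$. ∎

### C. Realization by Water-Filling

Let $m=10^{11}+1$. In this subsection we measure power in units of $1/m$ and rescale the gains accordingly, so that core CUs have budget $m$. Give $u=u_{\ell,j}$ the scale
$$\tau_u=100^{-(5n-4\ell+j)}.$$
If a counter CU $u$ drives $v$, then $10^{-8}\le\tau_v/\tau_u\le10^{-2}$. The scale of a guard is at least $10^{-12}$ times that of any CU it guards.

At each AP $s$, each counter CU $u$ has $m$ *main* channels. Let $\lambda_{u,s}$ and $V_{u,s}$ be the level and value of water-filling over these channels alone, against their bases. The CU also has *weak* channels. The *depth* of a weak channel with floor $f$ is $(1-f/\lambda_{u,s})^+$, and its *nominal depth* is its depth against the base alone. The channels are as follows, with nominal gains $10$ unless stated otherwise.

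1. Each driver $u$ of $v$ shares a *drive channel* with $v$. It lies at AP $0$ if $v$ has one driver, and at AP $1$ if $v$ has three. It is weak for both CUs, with nominal depth $\tau_v$ for $v$ and $3\tau_v$ for $u$. The newcomer is an exception: its drive channel is its only channel, so it always transmits there at full power.
2. Each guard $u$ of $v$ shares a *guard channel* with $v$ at each AP. It is weak for $u$, with nominal depth $\tau_u/100$. It is a main channel of $v$, whose nominal gain on it is $20$.
3. All other main channels are private.

We also require
$$V_{u,1}-V_{u,0}=\begin{cases}\tau_u^2/4&\text{if $u$ has one driver},\\-3\tau_u^2/4&\text{if $u$ has three drivers}.\end{cases}\tag{2}$$

Apply Lemma 2 with $B=20m$ and all precisions equal to $\zeta=100^{-11n}$. The network has $O(n^2)$ CUs. Choose any good candidates. We now find targets that meet all the requirements.

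A drive channel $k$ between counter CUs at AP $s$ requires
$$b_k=g_v(k)\lambda_{v,s}(1-\tau_v)=g_u(k)\lambda_{u,s}(1-3\tau_v).$$
At each AP these channels form a forest on the counter CUs, because each CU drives at most one CU there, always of smaller scale. Set one level in each tree to $2$ and propagate along the edges. Each of the $O(n)$ edges changes the level by a factor $e^{O(\gamma)}$, so every level is $2+o(1)$. The nominal depths now fix the bases of all drive and guard channels at $20+o(1)$. A guarded CU sees floor $1+o(1)$ on its guard channel.

For each pair $(u,s)$, set aside its guard channel, or else one private channel with floor $1$. Give half of the other $m-1$ main channels floor $f+\theta$, and give the other half floor $f-\theta$. The required level determines $f=1+o(1)$, independently of $\theta$. As $\theta$ runs from $0$ to $0.6$, the ratio $V_{u,s}/m$ runs continuously from below $0.7$ to above $0.9$. We can therefore arrange $V_{u,0}=0.8m$ and (2).

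All these targets lie in $[3,21]$. Passing to the realized bases changes levels, values and depths by $O(\zeta)=o(\min_u\tau_u^2)$. From now on $\lambda_{u,s}$, $V_{u,s}$ and the nominal depths refer to the realized bases.

**Lemma 4.** *Suppose that no other core CU transmits on the main channels of $u$ at AP $s$. Let $d_k$ be the current depths of its weak channels there, and let $e_u=10^{-10}\tau_u$. Water-filling at $s$ puts at least $1/3$ on each main channel, and between $\lambda_{u,s}(d_k-e_u)$ and $\lambda_{u,s}d_k$ on weak channel $k$. The value $V$ satisfies*
$$\tfrac12\sum_k\big((d_k-e_u)^+\big)^2\le V-V_{u,s}\le\big(\tfrac12+o(1)\big)\sum_kd_k^2.$$

*Proof.* Adding channels cannot raise the level, so the level $\lambda$ is at most $\lambda_{u,s}$. The weak channels therefore take at most $\lambda_{u,s}\sum_kd_k\le4\lambda_{u,s}\tau_u$ in total. This power comes equally from the $m$ main channels, each of which held at least $0.4-o(1)$. Hence $\lambda\ge(1-e_u)\lambda_{u,s}$, which gives the claims about powers.

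For the upper bound on $V$, put $x=\lambda_{u,s}$ in (1) and use $\psi(1-d)\le d^2/(2(1-d))$. For the lower bound, put $x=\lambda$. The budget term and the main-channel terms sum to at least $V_{u,s}$, by (1) applied to the main channels alone. For the remaining terms use $\psi(1-d)\ge d^2/2$. ∎

**Theorem 2.** *There are constants $C,c>0$ such that, for every large $N$, some two-AP network with $N$ CUs satisfies A-1)–A-3) and has the following property with probability $1-o(1)$. All CUs but one designated newcomer have a JEP, and there is a list of at least $2^{c\sqrt N}$ handoffs, such that after the newcomer joins:*

1. *the handoffs of every best-reply sequence, and of every handoff path, form a prefix of the list;*
2. *until the list is complete, its next CU gains strictly by a handoff, so the profile is not a JEP.*

*In particular, Se-JASPA makes all these handoffs, whatever its cyclic order.*

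*Proof.* Take $n=\Theta(\sqrt N)$ and the list $\mathsf R_n$. Call a profile *admissible* if the following hold.

- (a) Each counter CU puts at least $1/3$ on each main channel at its AP $s$. On each weak channel it puts at most $\lambda_{u,s}$ times the nominal depth.
- (b) A driver of $v$ that is at the AP of their drive channel $k$ delivers received power at least $1.5\,b_k\tau_v$ on it.
- (c) A guard puts no power on the guard channel of a CU that is at the same AP.
- (d) A guard $u$ puts power at least $\tau_u/100$ on the guard channel of each CU that it holds.

*Step 1: decisions at an admissible profile.* Consider a counter CU $u$ and an AP $s$. By (b), a channel shared with a driver of $u$ has depth zero for $u$ if that driver is at $s$. Otherwise it has its nominal depth $(1+o(1))\tau_u$. Let $\nu$ count the channels of the latter kind at $s$.

The other weak channels of $u$ at $s$ are at most one outgoing drive channel and three guard channels. Together they contribute less than $0.001\tau_u^2$ to the value. If the main channels of $u$ at $s$ are free, Lemma 4 therefore gives
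$$\big|V-V_{u,s}-\nu\tau_u^2/2\big|\le0.01\tau_u^2.\tag{3}$$
By (2) and (3), the preferred AP is better by at least $0.2\tau_u^2$ when the main channels are free at both APs. They are always free at the current AP, by (c). Three cases follow.

- A CU at its preferred AP stays, since interference can only lower the value of the other AP.
- A CU that prefers the other AP and has no guard there moves.
- A held CU stays. By (d), the floor of its guard channel at the other AP $s$ is raised by $\Omega(\tau_u)$. Put $x=\lambda_{u,s}$ in (1). Since $\psi$ is nonincreasing and $\psi'(1/2)=-1$, the value at $s$ is at most $V_{u,s}-\Omega(\tau_u)+2\tau_u^2$. This is less than $V_{u,\bar s}$.

By Lemma 3, exactly the next CU in the list gains by a handoff, and all others strictly prefer to stay.

*Step 2: best replies preserve admissibility.* By Step 1, the updating CU $u$ ends at an AP where its main channels are free. Lemma 4 then gives (a).

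On a drive channel $k$ from $u$ to $v$, property (a) bounds the interference from $v$ by $(1+o(1))b_k\tau_v$. The depth for $u$ is thus at least $(2-o(1))\tau_v$. Since $e_u\le0.01\tau_v$, Lemma 4 gives (b).

Suppose that $u$ is a guard. A guard channel has depth zero when the guarded CU is present, by (a), and has its nominal depth otherwise. Lemma 4 gives (c) and (d). Suppose that $u$ is guarded and moves. Its guard is absent from its new AP, and $u$ is no longer held, so (c) and (d) persist.

*Step 3: power equilibria are admissible.* Fix an association. Forbid each guard to use the guard channels of CUs at its own AP, and maximize $P$ under this restriction. All main channels in use are then free, so Lemma 4 gives (a). The forbidden channels now have depth zero, so the restriction does not bind. The profile is therefore the unique power equilibrium. The estimates of Step 2 give (b)–(d).

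Before the arrival, take the power equilibrium of $S_n(0)$. By Steps 1 and 3 it is a JEP. The newcomer satisfies (b), so its arrival preserves admissibility. Steps 1 and 2 now prove both claims for best-reply sequences. Steps 1 and 3 prove them for handoff paths. ∎

**Remark 1.** For a sufficiently large constant $C$ and any fixed $W\ge2$, Theorems 1 and 2 show that the worst-case expected length of the longest handoff path is $2^{\Theta(\sqrt N)}$.

**Remark 2.** In [1] a CU may demand an improvement $c_0>0$, its connection cost, before a handoff. This caps the number of handoffs at $(\max P)/c_0$. Every handoff in Theorem 2 gains at least $2^{-O(\sqrt N)}$. Hence, even under fading, the cap cannot be replaced by a polynomial in $N$ and $\log(1/c_0)$.

## V. Best Replies without the Inner Loop

Theorem 1 relies on the fact that no association repeats. Without the inner loop, slow progress in the powers can pay for repeated handoffs. We build a ring of CUs whose water-filling is very slow to settle, and attach a CU that reacts to the fluctuations.

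### A. The Ring Network

AP $0$ has roles $1,\dots,n$, indexed cyclically, and a role $*$. AP $1$ has a role $**$. Ring CU $j$ can use roles $j$ and $j+1$, with gains $\alpha_j$ and $\beta_j$. One more core CU, the *probe* $v$, can use roles $1$, $*$ and $**$. All nominal gains and budgets are $1$.

Roles $1,*,**$ have precision $\zeta=n^{-15n}$, and the others have precision $n^{-3}$. Lemma 2 gives a network with $O(n\log n)$ CUs. Define
$$\delta=\frac1n\sum_{j=1}^n\log\frac{\beta_j}{\alpha_j}.$$

**Lemma 5.** *With probability $1-o(1)$, good candidates can be chosen so that $n^{-5n}\le\delta\le n^{-n}$.*

*Proof.* Condition on which candidates are good, and keep $n^4$ of them for each ring role. The logarithms of the ring CUs' gains on these candidates are independent and identically distributed on $[0,\gamma]$, with density at most $2/\gamma$. For each of the $n^{4n}$ selections, $n\delta$ is the difference of two independent, identically distributed variables in $[0,n\gamma]$.

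Let $\eta=n^{-n}$ and $p=\Pr[0<n\delta\le\eta]$. Divide $[0,n\gamma]$ into at most $2n\gamma/\eta$ intervals of length at most $\eta$. The Cauchy–Schwarz inequality and symmetry give $p\ge\eta/(4n\gamma)$.

Let $X$ count the selections with $0<n\delta\le\eta$, so that $\mathbb EX\to\infty$. Selections with no common candidate are independent. At most a fraction $n^{-3}$ of all pairs of selections share a candidate. Any two distinct selections both succeed with probability at most $p\cdot2\eta/\gamma\le8np^2$. Hence
$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\frac1{\mathbb EX}+\frac8{n^2},$$
and $X>0$ with probability $1-o(1)$. Finally, some selection has $|\delta|<n^{-5n}$ with probability at most $n^{4n}\cdot4n^{1-5n}/\gamma=o(1)$. ∎

Fix such a selection, and note that $\zeta\le\delta^3$. Put $\kappa_1=1$ and
$$\kappa_{j+1}=\kappa_j(\beta_j/\alpha_j)e^{-\delta}.$$
This is consistent around the ring, and every $\kappa_j$ is $1+o(1)$. Let ring CU $j$ put power $z_j$ on channel $j+1$ and power $1-z_j$ on channel $j$. We choose the targets and the starting profile in three steps.

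1. For $2\le k\le n$, use the target $5\kappa_k-(\alpha_k+\beta_{k-1})/2$, and let $\epsilon_k$ be the realized base minus the target. Put $z_1=1/2$ and
$$\alpha_k(z_k-\tfrac12)=\beta_{k-1}(z_{k-1}-\tfrac12)+\epsilon_k.$$
Then $L_k=5\kappa_k$ and $z_k=\frac12+O(n^{-2})$.
2. Start the probe at AP $1$ with full power. Give role $1$ the target $5-\alpha_1/2-\beta_nz_n$, so that $L_1=5+O(\zeta)$.
3. Let $\lambda_0$ and $V_0$ be the probe's level and value on channel $*$ alone. Set role $*$ so that $\lambda_0=5/g_v(1)+O(\zeta)$. Set role $**$ so that the probe's value at AP $1$ is $V_0+10^{-4}\delta^2+O(\zeta)$.

All these targets are $4+o(1)$.

### B. The Number of Handoffs

**Theorem 3.** *There are constants $C,c>0$ such that, for every large $N$, some two-AP network with $N$ CUs satisfies A-1)–A-3) and has the following property. With probability $1-o(1)$ over the fading, there is a starting profile from which best replies by independent, uniformly chosen CUs make at least $2^{cN}$ handoffs, with probability $1-o(1)$ over the order.*

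*Proof.* Take $n=\Theta(N/\log N)$ and the profile above. Updates of other CUs change nothing, so we count only updates of the $n+1$ core CUs. These are independent and uniform.

*Step 1: linearization.* Put $y_k=\log(L_k/(5\kappa_k))$ for $1\le k\le n$. Put $y_*=\log(L_*/(b_*+g_v(*)))$ when the probe is at AP $0$, and $y_*=0$ otherwise. Thus $y_*\le0$ always. Let $Z=y_*+y_1$ and $T=\lfloor\delta^{-1/4}\rfloor$. We show by induction that, for $t\le T$, we have $\|y(t)\|_\infty\le(t+1)\delta$ and every $z_j$ is $\frac12+o(1)$.

Ring CU $j$ water-fills by replacing $L_j/\alpha_j$ and $L_{j+1}/\beta_j$ with their average. This changes $z_j$ by $O(\delta^{3/4})$, so it is feasible, and the total change up to time $T$ is $O(\delta^{1/2})$. In our coordinates the update is
$$(y_j,y_{j+1})\leftarrow\Big(\frac{y_j+y_{j+1}-\delta}{2},\ \frac{y_j+y_{j+1}+\delta}{2}\Big)+O(\delta^{3/2}).\tag{4}$$

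Write the probe's floor on channel $1$ as $\lambda_0(1-d)$. Then
$$d=2-e^{y_*}-e^{y_1}+O(\zeta)=-Z+O(\delta^{3/2}).$$
The probe's value at AP $0$ is $V_0$ if $d\le0$. If $d>0$, it is
$$V_0+\log\frac{(1-d/2)^2}{1-d}\ge V_0+\frac{d^2}5.$$
Consequently,
$$\text{the probe chooses AP }0\text{ if }Z\le-\delta/9,\quad\text{and AP }1\text{ if }Z\ge\delta/9.\tag{5}$$

The probe can choose AP $0$ only if $d>0$, and then $(y_*,y_1)$ becomes $(Z/2,Z/2)+O(\delta^{3/2})$. If it chooses AP $1$, then $-\delta/9<Z\le y_1$, and the pair becomes $(0,Z)+O(\delta^{3/2})$.

Every update therefore raises $\|y\|_\infty$ by at most $\delta/2+O(\delta^{3/2})\le\delta$, which completes the induction. The error terms up to time $T$ total $O(\delta^{5/4})$. Apart from these errors, every update preserves the sum of the coordinates of $y$. That sum therefore remains $o(\delta)$.

*Step 2: forgetting the past.* Let $t_0=n^5$, and divide the first $T$ updates into windows of length $t_0+2$. Condition on the history before a window.

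Define a linear process from the current value of $y$, driven by the same updates. Ring CUs apply (4) without the error term. The probe averages $y_*$ and $y_1$ if it began the window at AP $0$, and does nothing otherwise. Averaging does not enlarge errors in the maximum norm. Hence, until the first handoff in the window, the true process stays within $o(\delta)$ of the linear one.

Write the linear process as $x(t)+y^\circ(t)$. Here $x$ starts from the current state and uses $\delta=0$, while $y^\circ$ starts from zero. The process $x$ is randomized pairwise averaging [12] on a connected graph. That graph is the ring, with the vertex $*$ attached if the probe is at AP $0$.

Let $\mathcal D$ be the squared Euclidean distance of $x$ from its mean on this graph. By Cauchy–Schwarz along a path from the smallest coordinate to the largest, the squared edge differences sum to at least $\mathcal D/(n(n+1))$. Averaging an edge reduces $\mathcal D$ by half its squared difference. Each step therefore multiplies $\mathbb E\mathcal D$ by at most $1-1/(8n^3)$.

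The mean of $x$ is $o(\delta)$, and $\delta\ge n^{-5n}$. By Markov's inequality, except with probability $e^{-\Omega(n^2)}$,
$$\|x(t)\|_\infty\le\delta/1000\qquad\text{for }t\in\{t_0,t_0+1\}.\tag{6}$$

*Step 3: fluctuations of both signs.* Put $Z^\circ=y^\circ_*+y^\circ_1$. Consider the map that replaces $y_*$ by $-y_*$ and each ring coordinate $y_k$ by $-y_{2-k}$. It permutes the updates of the ring CUs and preserves the update of the probe. Hence $Z^\circ(t)$ has a symmetric distribution for every $t$.

The constant terms in (4) sum to zero over the ring CUs, so $\mathbb Ey^\circ(t)=0$. The variable
$$r=y^\circ_1(t_0)-y^\circ_2(t_0)+\delta$$
therefore has mean $\delta$, and it is at most $(t_0+1)\delta$. It follows that $\Pr[r\ge\delta/2]\ge1/(2(t_0+1))$.

With probability $1/(n+1)$ ring CU $1$ acts next, which changes $Z^\circ$ by $-r/2$. Thus for some fixed $t\in\{t_0,t_0+1\}$,
$$\Pr\big[|Z^\circ(t)|\ge\delta/8\big]=\Omega(n^{-6}).$$
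By symmetry, half of this probability belongs to the sign that sends the probe away from the AP where it began the window. The probe then acts with probability $1/(n+1)$. If (6) holds, then by (5) it makes a handoff, unless it has already made one in the window.

Each window therefore contains a handoff with conditional probability $\Omega(n^{-7})$. By a Chernoff bound, with probability $1-o(1)$ the number of handoffs is $\Omega(Tn^{-12})$. Since $T\ge\lfloor n^{n/4}\rfloor$, this is $2^{\Omega(N)}$. ∎

**Remark 3.** All these handoffs are made by one CU, between two associations. The counter of Section IV divides the $N$ bits of an association among about $\sqrt N$ near-ties. The ring needs only a constant number of near-ties, so each can be accurate to $\Omega(N)$ bits. Theorem 1 applies to the ring network too, so running the inner loop between handoffs reduces their number from $2^{\Omega(N)}$ to $2^{O(\sqrt N)}$. This saves handoffs but need not save time, since the inner loop may itself be slow.

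## VI. Conclusion

We bounded the number of handoffs in the joint AP selection and power allocation game under independent Rayleigh fading, for worst-case starts and worst-case polynomially bounded means. With a fixed number of APs, single-CU moves and an exact inner loop, the worst case is $2^{\Theta(\sqrt N)}$, and one arrival at an equilibrium can force it. Without the inner loop, random-order best replies can make $2^{\Omega(N)}$ handoffs.

Two questions remain. For the cyclic order of Se-JASPA we have proved the lower bound $2^{\Omega(\sqrt N)}$, but no matching upper bound. Also, both constructions use means that vary across the channels of an AP. We do not know whether such long sequences can occur when the means depend only on distance.
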